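\documentclass[letterpaper,11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\bf Asymptotic stability under multiplicative weights\\ is decidable at every step size but one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which strategies of a symmetric bimatrix game are asymptotically stable under Hedge with a constant step size. A static criterion, which is weaker than evolutionary stability and needs no regularity assumption, answers the question at every step size other than one explicit threshold. At the threshold no algorithm can answer it, even if the number of strategies is fixed and the strategy is globally evolutionarily stable. Stability is also undecidable when Hedge minimizes a strongly convex polynomial over the simplex, or seeks the Wardrop equilibrium of a nonatomic congestion game. For gradient descent on strongly convex polynomials, in contrast, it is decidable at every step size. Our construction further shows that asymptotic stability of an interior equilibrium of a symmetric bimatrix game under the continuous-time replicator dynamic is undecidable.
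\end{abstract}

\section{Introduction}

An evolutionarily stable strategy (ESS) is defined by comparing payoffs \citep{MSP}. Much of its appeal is that this static test predicts dynamic behavior: an ESS is asymptotically stable under the replicator dynamic \citep{TJ,HSS}. The converse fails \citep{Zeeman}, so one would like a static test that is exact. This paper finds such a test for multiplicative weights and locates the point beyond which no test exists.

\subsection{Our questions}

\cite{Avr} asks under what circumstances an ESS is asymptotically stable under multiplicative weights, and approaches the question with step sizes that vary with the state. He shows that a large constant step size can make Hedge chaotic, and leaves open whether a small constant one suffices. He also asks how far stability under multiplicative weights coincides with evolutionary stability, and proposes multiplicative weights as a nonlinear programming primitive comparable to gradient descent. We take up the problem behind these questions. {\em Given a game, a strategy, and a constant step size, can one tell whether the strategy is asymptotically stable?}

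\subsection{Our results}

We first define a {\em multiplicatively stable strategy} (MSS) of a symmetric bimatrix game. It is a Nash equilibrium strategy that is linearly stable within its support, and that beats each mutant against at least one pure strategy that one of the two uses. An MSS has an explicit critical step size $\alpha^*\in(0,\infty]$. Theorem~\ref{criterion} shows that the set of step sizes at which a strategy is asymptotically stable under Hedge is empty if the strategy is not an MSS, and is $(0,\alpha^*)$ or $(0,\alpha^*]$ if it is. Equilibria with unused best replies, for which linearization is inconclusive at all small step sizes, are included. Every ESS is an MSS, and the two notions coincide in doubly symmetric games.

Our main result is that the remaining case cannot be settled. No algorithm distinguishes $(0,\alpha^*)$ from $(0,\alpha^*]$, even for an interior, and hence global, ESS of a rational game of fixed size (Theorem~\ref{ess}). The same proof shows that asymptotic stability of an interior equilibrium is undecidable under the continuous-time replicator dynamic (Theorem~\ref{rep}). Thus Hedge with small steps has an exact static stability concept, while its continuous-time limit has no decidable one.

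Convexity does not help. Stability of Hedge is undecidable at the minimizer of a strongly convex polynomial of bounded degree in fixed dimension (Theorem~\ref{convex}), and at the Wardrop equilibrium of a nonatomic congestion game (Theorem~\ref{routing}). The multiplicative form of the update is responsible, since for gradient descent on strongly convex polynomials the question is decidable (Theorem~\ref{gd}).

\subsection{Other related work}

Arnold asked whether the stability of an equilibrium of a polynomial vector field is decidable. \cite{Korda} showed that Lyapunov stability is not, and \cite{SLL} showed the same for global asymptotic stability of homogeneous fields. Like Korda, we use an observable of an auxiliary flow as a radial growth rate. We cannot simply invoke these results, because our games reproduce a prescribed system only up to a finite order. We need instances whose answer survives every perturbation of higher order, and we build them from Diophantine equations.

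\cite{AFP} show that replicator dynamics in matrix games can simulate Turing machines, which makes reachability undecidable, and \cite{Hirota} obtains noncomputable basin probabilities. The classical embedding of polynomial systems in Lotka--Volterra systems \citep{Brenig} introduces conserved quantities and so does not preserve asymptotic stability. We instead prescribe a Taylor polynomial on an attracting center manifold. This idea comes from work on parabolic and delay equations \citep{Polacik,FM}. The realizations given here, within the constraints of evolutionary stability or of a convex potential, appear to be new.

The third condition in the definition of an MSS is a form of the B-matrix condition \citep{HS}, known in complementarity theory as strict semimonotonicity. \cite{CG} use B-matrices to study degenerate invasions in continuous time. The two-step energy in the proof of Theorem~\ref{gd} is in the spirit of \cite{MW}. For multiplicative weights at large step sizes, see also \cite{PPP}.

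\subsection{Overview of the rest of the paper}

Section~\ref{prelim} fixes notation, and Section~\ref{matrix} proves the criterion. Section~\ref{dioph} encodes a Diophantine equation in a local dynamical system. Sections~\ref{critical}, \ref{opt}, and~\ref{selfish} realize this system in bimatrix games, convex programs, and congestion games. Section~\ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Games and dynamics}

Let $\X$ be the probability simplex in $\R^n$, with vertices $E_1,\dots,E_n$. Given a payoff function $F:\X\to\R^n$ and a step size $\alpha>0$, {\em Hedge} \citep{FS} is the map
\begin{align}
T_i(X)=\frac{X_i\exp\{\alpha F_i(X)\}}{\sum_jX_j\exp\{\alpha F_j(X)\}}.\label{hedge}
\end{align}
To minimize a function $\Phi$ one takes $F=-\nabla\Phi$. In the symmetric bimatrix game $(C,C^T)$ one takes $F(X)=CX$. For such games we also consider the discrete-time replicator dynamic
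\begin{align}
T_i(X)=X_i\,\frac{1+\alpha(CX)_i}{1+\alpha X\cdot CX},\label{linear}
\end{align}
for which the entries of $C$ are assumed positive, and the continuous-time replicator dynamic
\begin{align}
\dot X_i=X_i\big((CX)_i-X\cdot CX\big).\label{flow}
\end{align}
A strategy $X^*$ is a {\em Nash equilibrium strategy} if $(X^*-X)\cdot CX^*\ge0$ for all $X\in\X$. It is an {\em ESS} if $(X^*-X)\cdot CX>0$ for all $X\ne X^*$ near $X^*$, and a {\em global ESS} if this holds for all $X\ne X^*$. An ESS is a Nash equilibrium strategy. If $C=C^T$, the game is {\em doubly symmetric}, and its ESSs are the strict local maxima of $X\cdot CX$ \citep{HS}.

\subsection{Stability and decidability}

A fixed point is {\em stable} if orbits that start close enough to it stay in any prescribed neighborhood, and {\em unstable} otherwise. It is {\em asymptotically stable} if it is stable and all nearby orbits converge to it. Write $\Delta V=V\circ T-V$. We use two standard facts \citep{LaSalle}. If $V$ is continuous and both $V$ and $-\Delta V$ are positive definite near a fixed point, that point is asymptotically stable. If the derivative of a smooth map at a fixed point has an eigenvalue of modulus greater than one, the point is unstable.

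By a {\em root} of an integer polynomial we always mean a zero in positive integers. There are $k\ge1$ and $d\ge2$ such that no algorithm decides whether an integer polynomial in $k$ variables of degree at most $d$ has a root \citep{Mat}. We fix such $k$ and $d$. On the other hand, first-order sentences about real polynomial inequalities with rational coefficients are decidable \citep{Tarski}.

\section{Symmetric bimatrix games}\label{matrix}

\subsection{Preliminaries}

Fix $C$ and a strategy $X^*$ with support $S$. Let $\TT$ be the space of vectors supported on $S$ whose entries sum to zero, and define $J:\TT\to\TT$ by
\[
(Jv)_i=X_i^*\big((Cv)_i-X^*\cdot Cv\big).
\]

\begin{definition}
$X^*$ is a multiplicatively stable strategy (MSS) if
\begin{enumerate}
\item[(i)] it is a Nash equilibrium strategy,
\item[(ii)] every eigenvalue of $J$ has negative real part, and
\item[(iii)] for every strategy $Y\ne X^*$ there is $j\in S\cup\supp Y$ with $X^*\cdot CE_j>Y\cdot CE_j$.
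\end{enumerate}
When (i) and (ii) hold, the critical step size is $\alpha^*=\min_\lambda(-2\re\lambda/|\lambda|^2)$, where $\lambda$ ranges over the eigenvalues of $J$. If $X^*$ is pure, $\alpha^*=\infty$.
\end{definition}

Let $T$ be \eqref{hedge} or \eqref{linear}. Put $\beta=\alpha$ in the first case and $\beta=\alpha/(1+\alpha X^*\cdot CX^*)$ in the second. If $X^*$ is a fixed point, the restriction of $T$ to the face spanned by $S$ has derivative $\mathrm{Id}+\beta J$ at $X^*$. Under (i) and (ii), its spectral radius is less than one for $\beta<\alpha^*$ and greater than one for $\beta>\alpha^*$.

\subsection{Some lemmas}

In this subsection we assume (i) and (ii). All estimates are for $X$ near $X^*$, and $c$ denotes positive constants. Let $D$ be the set of pure best replies to $X^*$ outside $S$, and put
\[
z=\max_{j\in D}X_j,\qquad b=\sum_{j\notin S\cup D}X_j,\qquad y=\sum_{j\in S}X_j(E_j-X^*)\in\TT,
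\]
with $z=0$ if $D$ is empty. Then $|X-X^*|$ is comparable to $|y|+z+b$.

Write $T_i(X)=X_iG_i(X)$. We have $G_i(X^*)=1$ on $S\cup D$ and $G_i(X^*)<1$ elsewhere, so $\Delta b\le-cb$. If $v$ is supported on $S\cup D$ and has sum zero, then $v\cdot CX^*=0$ and
\begin{align}
\sum_iv_i\ln G_i(X)=\beta\,v\cdot CX+O(|X-X^*|^2).\label{logs}
\end{align}
For Hedge the error term is zero. Next, $y(T(X))=(\mathrm{Id}+\beta J)y+O(|y|^2+z+b)$. Hence, if $\beta<\alpha^*$, there is a positive definite quadratic form $Q(y)$ with
\begin{align}
\Delta Q\le-|y|^2+O(z^2+b^2).\label{Q}
\end{align}

Since $Jv=0$ exactly when $Cv$ is constant on $S$, the bilinear form $t\cdot Ct'$ is nondegenerate on $\TT$. For each $i\in D$ there is therefore a unique $u^i\in E_i-X^*+\TT$ with $u^i\cdot Ct'=0$ for all $t'\in\TT$. As $u^i\cdot CX^*=0$, we get $u^i\cdot CE_j=0$ for all $j\in S$. Put $M_{ij}=u^i\cdot CE_j$ for $i,j\in D$.

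\begin{lemma}\label{weights}
If $X^*$ is an MSS, then for every nonempty $I\subseteq D$ there is a positive probability vector $\pi$ on $I$ such that $v^I=\sum_{i\in I}\pi_iu^i$ satisfies $v^I\cdot CE_j<0$ for all $j\in I$.
\end{lemma}

\begin{proof}
Let $\pi$ be a symmetric Nash equilibrium strategy of the game whose matrix is the transpose of $(M_{ij})_{i,j\in I}$, and let $v=\sum\pi_iu^i$. The numbers $v\cdot CE_j$, $j\in I$, attain their maximum at every $j\in\supp\pi$. Condition (iii), applied to $Y=X^*+\epsilon v$ with small $\epsilon>0$, shows that this maximum is negative. A small perturbation makes $\pi$ positive.
\end{proof}

\begin{lemma}\label{mutants}
If $X^*$ is an MSS, there is a continuous function $V$ near $X^*$, comparable to $z$, with
\[
\Delta V\le-cz^2+O(zb+z|X-X^*|^2).
\]
\end{lemma}

\begin{proof}
If $D$ is empty, take $V=0$. Otherwise choose $\delta\in(0,1)$ so small that, for every nonempty $I\subseteq D$,
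\begin{align}
X_j\le\delta z\text{ for all }j\in D\setminus I\quad\Longrightarrow\quad v^I\cdot CX\le-cz+O(b).\label{dominant}
\end{align}
Lemma~\ref{weights} makes this possible. Define
\[
V_I(X)=\prod_{j\in I}X_j^{v^I_j}\prod_{j\in S}(X_j/X_j^*)^{v^I_j},\qquad V=\max_I\kappa_{|I|}V_I,
\]
with constants $1=\kappa_1<\kappa_2<\cdots$ to be chosen. Near $X^*$ the product over $S$ lies in $[1/2,2]$, so $z/2\le V=O(z)$. The case $z=0$ is trivial, so let $z>0$.

Suppose that $I$ attains the maximum and $|I|=s$. For $i\in I$ we have $z/2\le\kappa_sV_I\le2\kappa_sz(X_i/z)^{v^I_i}$. Thus $X_i\ge\rho_sz$ for some $\rho_s\in(0,\delta/4)$ that does not depend on $\kappa_{s+1},\kappa_{s+2},\dots$. Choose $\kappa_{s+1}>4\kappa_s/\rho_s$. If some $j\in D\setminus I$ had $X_j>\delta z/4$, then
\[
\kappa_{s+1}V_{I\cup\{j\}}\ge\kappa_{s+1}\rho_sz/2>2\kappa_sz\ge\kappa_sV_I,
\]
which is impossible. So $X_j\le\delta z/4$ on $D\setminus I$.

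Now let $I$ attain the maximum at $T(X)$. Since $G_j(X)\in[1/2,2]$ for $j\in D$, the hypothesis of \eqref{dominant} holds at $X$. By \eqref{logs},
\[
V(T(X))=\kappa_{|I|}V_I(T(X))\le V(X)\exp\{-cz+O(b+|X-X^*|^2)\},
\]
and the estimate follows.
\end{proof}

\subsection{Multiplicative stability characterizes asymptotic stability}

\begin{theorem}\label{criterion}
If $X^*$ is an MSS, then under \eqref{hedge} and \eqref{linear} it is asymptotically stable when $\beta<\alpha^*$ and unstable when $\beta>\alpha^*$. If $X^*$ is not an MSS, it is asymptotically stable under Hedge for no step size, and under \eqref{linear} for at most one step size.
\end{theorem}

\begin{proof}
Let $X^*$ be an MSS and $\beta<\alpha^*$. For small $\epsilon>0$, Lemma~\ref{mutants} and \eqref{Q} give
\[
\Delta(V+b+\epsilon Q)\le-c(z^2+b+|y|^2)
\]
near $X^*$, which proves asymptotic stability. Instability for $\beta>\alpha^*$ follows by linearizing in the face spanned by $S$, and uses only (i) and (ii).

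Conversely, let $X^*$ be asymptotically stable. If (i) failed, some $j\notin S$ would have $G_j>1$ near $X^*$, and no orbit with $X_j>0$ could converge to $X^*$. If $Jv=0$ with $v\ne0$, the points $X^*+\epsilon v$ would be fixed. So the eigenvalues of $J$ are nonzero and satisfy $|1+\beta\lambda|\le1$, which gives (ii).

Suppose that $Y$ violates (iii), and put $v=Y-X^*$. Then $v\cdot CX^*\ge0$, and equality holds by (i). Hence $\supp Y\subseteq S\cup D$ and $v\cdot CE_j=0$ on $S$. Nondegeneracy gives $v=\sum_{i\in I}Y_iu^i$, where $I=\supp Y\setminus S$. In particular $I$ is nonempty. On the relative interior of the face spanned by $S\cup I$, the function $\Lambda_v=\sum v_i\ln X_i$ tends to $-\infty$ as $X\to X^*$. Under Hedge, $\Delta\Lambda_v=\alpha v\cdot CX\ge0$ there, a contradiction.

For \eqref{linear} it remains to reach a contradiction when $\beta<\alpha^*$. Restrict $M$ to $I\times I$. By the minimax theorem, some probability vector $\pi$ on $I$ satisfies either $\pi^TM>0$ or $M\pi\le0$.

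In the first case put $v'=\sum\pi_iu^i$. On the same face, \eqref{logs} gives $\Delta\Lambda_{v'}\ge cz-O(|y|^2+z^2)$. By \eqref{Q}, subtracting a large multiple of $Q$ from $\Lambda_{v'}$ gives a function that is nondecreasing along orbits near $X^*$. It tends to $-\infty$ at $X^*$, a contradiction.

In the second case $M\pi=0$, because $\sum_{i\in I}Y_i(M\pi)_i=v\cdot C\pi\ge0$. Choose $r\in\pi-X^*+\TT$ with $t\cdot Cr=0$ for all $t\in\TT$. We also have $u^i\cdot Cr=(M\pi)_i=0$ for $i\in I$, so $Cr$ is constant on $S\cup I$. The points $X^*+\epsilon r$ are then fixed for small $\epsilon>0$, again a contradiction.
\end{proof}

\begin{corollary}
Every ESS is an MSS, and so is asymptotically stable under \eqref{hedge} and \eqref{linear} for all small constant step sizes. In a doubly symmetric game every MSS is an ESS.
\end{corollary}

\begin{proof}
At an ESS, $\sum_{i\in S}v_i(Jv)_i/X_i^*=v\cdot Cv<0$ for nonzero $v\in\TT$, which gives (ii). If $Y$ violated (iii), the points $X^*+\epsilon(Y-X^*)$ would violate the definition of an ESS.

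Now let $C=C^T$ and let $X^*$ be an MSS. Adding a constant, we may assume $C>0$. With $g_i=(CX)_i-X\cdot CX$, one step of \eqref{linear} increases $X\cdot CX$ by $(2\alpha+O(\alpha^2))\sum X_ig_i^2$. For small $\alpha$ this is positive except at fixed points. All nearby orbits converge to $X^*$, so $X^*$ is a strict local maximum.
\end{proof}

The inclusion is strict in general. If $C$ has rows $(0,0,0)$, $(0,-1,3)$, $(0,0,-1)$, then $E_1$ is an MSS but not an ESS.

\section{Diophantine equations and resonance}\label{dioph}

Let $P$ be an integer polynomial in $k$ variables of degree at most $d$. We build a system of $k+1$ oscillators that gains energy on average only when the frequency ratios are close to a root of $P$. Constants in this section may depend on $P$.

\subsection{The vector field}

Write $w=(a_0,b_0,\dots,a_k,b_k)\in\mathbb{C}^{2k+2}=\R^m$, where $m=4k+4$. For $w\ne0$ put
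\[
R_j=|a_j|^2+|b_j|^2,\qquad R=|w|^2,\qquad \xi_j=\frac{2a_j\bar b_j}{R_j+R^2},\qquad \omega_j=\frac{R_j}{R_0},
\]
and
\begin{align}
f(w)=R_0^{2d}\Bigg[\sum_{j=1}^k\re\frac{\bar\xi_j\xi_0}{1-\xi_0}-k+\frac12-P(\omega_1,\dots,\omega_k)^2\Bigg]-R^{2d+1}.\label{f}
\end{align}
The term $R_0^{2d}P(\omega)^2$ is the square of a polynomial, so $f$ is also defined when $R_0=0$. Since $|\xi_j|\le1/(1+R)$, we have $\sum_{l\ge1}|\xi_0|^l\le1/R$. Also $\nabla\xi_j=O(1/R)$, so each fraction in \eqref{f} has gradient $O(R^{-3})$. As $d\ge2$, it follows that $|f|\le1$ and $|\nabla f|\le1$ near the origin.

Let $\Omega$ be the vector field $\dot a_j=iR_ja_j$, $\dot b_j=0$. Its flow $\Omega^s$ preserves all moduli and multiplies $\xi_j$ by $e^{iR_js}$. Set
\[
q=4d+10,\qquad\gamma=q+2d+1,\qquad N=2\gamma+2,\qquad K=2N+4k+10,
\]
and define
\[
\Theta=|R_0+R^2-2a_0\bar b_0|^2\prod_{j=1}^k(R_j+R^2),\qquad W(w)=\Theta\,\big(\Omega(w)+R^qf(w)\,w\big).
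\]
The factor $\Theta\ge R^{2k+4}$ clears the denominators, so $W$ is a polynomial vector field with rational coefficients. It is $O(|w|^3)$ and commutes with multiplication by unit complex numbers. Note that $m$ and $K$ do not depend on $P$.

\subsection{Some lemmas}

Let $\langle f\rangle(w)$ be the average of $f(\Omega^sw)$ over $0\le s\le R^{-d-4}$. If $(n_1,\dots,n_k)$ is a root, put $n_0=1$ and $\nu_j=n_j/(2\sum_{l=0}^kn_l)$. Let $\eta(w)$ be the largest of the numbers $\big||a_j|^2/R-\nu_j\big|$ and $\big||b_j|^2/R-\nu_j\big|$. When $\eta$ is small, let $\psi(w)$ be the largest distance from $\arg\xi_j-n_j\arg\xi_0$ to $2\pi\mathbb{Z}$.

\begin{lemma}\label{average}
The following hold for all small $w\ne0$.
\begin{enumerate}
\item[(a)] If $P$ has no root, then $\langle f\rangle\le-R^{2d+1}/2$.
\item[(b)] For a fixed root, if $\eta\le R^{d+4}$ and $\psi\le R$, then $\langle f\rangle\ge R^{2d+1}$.
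\end{enumerate}
\end{lemma}

\begin{proof}
If $R_0\le R^2$, then $f\le kR^{4d-1}-R^{2d+1}$ along the whole orbit of $\Omega$, which gives (a). The hypothesis of (b) excludes this case. Assume therefore that $R_0>R^2$, so $\omega_j<1/R$. The $j$th summand in \eqref{f} has average
\[
\re\sum_{l\ge1}\bar\xi_j\xi_0^l\chi_{jl},
\]
where $\chi_{jl}$ is the average of $e^{iR_0(l-\omega_j)s}$. We have $|\chi_{jl}|\le\min\{1,\,2R^{d+2}/|l-\omega_j|\}$. Call $l\ge1$ {\em resonant} for $j$ if $|l-\omega_j|\le R^d$. The nonresonant terms have total modulus at most $2R$. There is at most one resonant term, and its modulus is at most one.

(a) If some $j$ has no resonant integer, the bracket in \eqref{f} has average at most $-1/2+O(R)$. Otherwise let $l_1,\dots,l_k$ be the resonant integers. Then $P(\omega)-P(l)=O(R^{-(d-1)}R^d)=O(R)$. Since $P(l)$ is a nonzero integer, $P(\omega)^2\ge1-O(R)$, and the average is again at most $-1/2+O(R)$.

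(b) Here $\omega_j=n_j+O(R^{d+4})$, so $n_j$ is resonant and $\chi_{jn_j}=1+O(R)$. Also $|\xi_j|=1-O(R)$ for every $j$, and $\psi\le R$. Thus each resonant term is $1+O(R)$, while $P(\omega)=O(R)$. The bracket has average $1/2+O(R)$, and $R_0$ is comparable to $R$.
\end{proof}

Fix any $c_0>0$. An {\em approximate solution} is an absolutely continuous curve with $|\dot w-W(w)|\le c_0|w|^K$ almost everywhere.

\begin{lemma}\label{robust}
There is $\rho>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $P$ has no root, an approximate solution with $|w(0)|\le\rho$ satisfies $|w(t)|\le2|w(0)|$ as long as it is defined. If it is defined on $[0,\infty)$, it tends to zero.
\item[(b)] If $P$ has a root, there are points arbitrarily near the origin from which no approximate solution on $[0,\infty)$ stays in the ball of radius $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Gronwall's inequality, an approximate solution is identically zero or never zero. In the latter case change time by $ds=\Theta\,dt$. By the choice of $K$, near the origin
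\begin{align}
\frac{dw}{ds}=\Omega(w)+R^qf(w)\,w+O(R^N|w|),\qquad\frac{d\ln R}{ds}=2R^qf(w)+O(R^N).\label{slow}
\end{align}
On a bounded interval of $s$, both $R$ and $\Theta$ are bounded away from zero. So $s\to\infty$ as $t\to\infty$ for a solution that stays near the origin.

Divide the $s$ axis into consecutive windows. A window that starts at a point $w^0$ with $|w^0|^2=r$ has length $L=r^{-d-4}$. Measure $s$ from the start of the window. During it, \eqref{slow} gives $R=r(1+O(r^qL))$, and each $R_j$ changes by $O(r^qL)$. Hence the derivatives of $e^{-iR_j(w^0)s}a_j$ and of $b_j$ are $O(r^qL)$, and
\[
|w(s)-\Omega^sw^0|=O(r^qL^2)=O(r^{2d+2}).
\]
Since $f$ and $\nabla f$ are bounded, the value $r'$ of $R$ at the end of the window satisfies
\begin{align}
\ln(r'/r)=2r^qL\big(\langle f\rangle(w^0)+O(r^{2d+2})\big).\label{window}
\end{align}

(a) Lemma~\ref{average} gives $\ln(r'/r)\le-r^\gamma L/2$. So the values of $R$ at the ends of the windows decrease to zero. Within each window $R\le2r$.

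(b) Fix a root and start at any small point with $\eta=\psi=0$. We claim that
\begin{align}
\eta\le r^{\gamma+1},\qquad\psi\le r\label{locked}
\end{align}
at the start of every window, as long as $r$ is below a fixed constant. If \eqref{locked} holds, Lemma~\ref{average} and \eqref{window} give $r'\ge r(1+r^\gamma L)$. The radial term in \eqref{slow} changes neither $\eta$ nor $\psi$. The field $\Omega$ preserves $\eta$ and changes $\psi$ at a rate of at most $\max_j|R_j-n_jR_0|=O(r\eta)$. The error term changes both at rate $O(r^N)$, because all $|a_j|$ and $|b_j|$ are comparable to $|w|$. At the end of the window, therefore,
\begin{align*}
\eta&\le r^{\gamma+1}+O(r^{2\gamma+2}L)\le r^{\gamma+1}(1+r^\gamma L)\le(r')^{\gamma+1},\\
\psi&\le r+O(r^{\gamma+2}L)\le r(1+r^\gamma L)\le r'.
\end{align*}
This proves the claim. Since $r'\ge r(1+r^{\gamma-d-4})$ in each window, $r$ eventually exceeds the fixed constant.
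\end{proof}

\subsection{Systems that encode an equation}

Let $W^t$ be the flow of $W$. For maps and for vector fields, respectively, put
\begin{align}
g(w)=-W^1(w)\qquad\text{and}\qquad g(w)=iw+W(w).\label{g}
\end{align}
The Taylor coefficients of $g$ are rational and computable. Indeed $W^1=\sum_j(W\cdot\nabla)^jw/j!$, and only finitely many terms contribute to each degree. We write $g_\sigma(w)=g(\sigma w)/\sigma$. As $\sigma\to0$, its nonlinear Taylor coefficients are $O(\sigma^2)$, and we let $g_0$ be the linear part of $g$.

\begin{definition}\label{encode}
A smooth map $T$ encodes $P$ at an interior fixed point $X^*$ if there is a smooth immersion $x$ of a neighborhood of $0\in\R^m$ into $\X$ such that $x(0)=X^*$,
\[
T(x(w))=x(g(w))+O(|w|^{K+1}),
\]
and the eigenvalues of $DT(X^*)$, other than the $m$ that belong to the range of $Dx(0)$, have modulus less than one. A smooth vector field encodes $P$ if its value at $x(w)$ is $Dx(w)g(w)+O(|w|^{K+1})$ and the other eigenvalues have negative real part.
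\end{definition}

Derivatives are taken on the tangent space of $\X$. Rescaling $w$ shows that $g$ may be replaced here by $g_\sigma$ for any $\sigma>0$.

\begin{lemma}\label{transfer}
If a map or a vector field encodes $P$ at $X^*$, then $X^*$ is asymptotically stable if $P$ has no root, and unstable if $P$ has a root.
\end{lemma}

\begin{proof}
Use local coordinates $X=x(w)+v$, with $v$ in a linear complement of the range of $Dx(0)$. Consider a map first. For a suitable norm on $v$ and some $\theta<1$, the next iterate satisfies
\[
w^+=g(w)+O(|v|+|w|^{K+1}),\qquad|v^+|\le\theta|v|+O(|w|^{K+1}).
\]
Let $\mathcal H=\{|v|\le|w|^K\}$. In $\mathcal H$ we have $|w^+|=(1+o(1))|w|$, so $\mathcal H$ is forward invariant near the origin. Along an orbit in $\mathcal H$, the points $\tilde w_t=(-1)^tw_t$ satisfy $\tilde w_{t+1}=W^1(\tilde w_t)+O(|\tilde w_t|^K)$, because $W^1$ is odd. The curve
\[
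\tilde w(t+s)=W^s(\tilde w_t)+s\big(\tilde w_{t+1}-W^1(\tilde w_t)\big),\qquad0\le s\le1,
\]
is therefore an approximate solution, with a constant $c_0$ independent of the orbit. If $P$ has a root, Lemma~\ref{robust}(b), applied to initial points with $v=0$, proves instability.

Suppose that $P$ has no root. Outside $\mathcal H$ and near the origin, $|w|<|v|^{1/K}$ and $|v^+|\le\theta'|v|$ with $\theta'<1$. So an orbit that starts near the origin outside $\mathcal H$ has size $O(|v_0|^{1/K})$ up to and including its first visit to $\mathcal H$, and it converges to the origin if there is no visit. Once an orbit is in $\mathcal H$, Lemma~\ref{robust}(a) applies. This proves asymptotic stability.

For a vector field we have $\dot w=g(w)+O(|v|+|w|^{K+1})$ and $d|v|/dt\le-\theta|v|+O(|w|^{K+1})$ with $\theta>0$. In $\mathcal H$, $d|w|/dt=o(|w|)$, so $\mathcal H$ is again forward invariant, and $e^{-it}w(t)$ is an approximate solution. Outside $\mathcal H$, $|v|$ decays exponentially. The conclusion follows as before.
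\end{proof}

\section{Evolutionary stability at the critical step size}\label{critical}

\subsection{Preliminaries}

Number the strategies $0,1,\dots,n-1$. Given a positive vector $\mu\in\R^{n-1}$, let $X^*$ be the strategy proportional to $(1,\mu)$. For $i\ge1$ put
\begin{align}
\zeta_i=\frac{X_i}{X_i^*}-1,\qquad p_i=\ln\frac{X_i/X_i^*}{X_0/X_0^*}=\ln(1+\zeta_i)-\ln(1-\mu\cdot\zeta).\label{coords}
\end{align}
A square matrix $A$ of order $n-1$ defines a game by $(CX)_0=0$ and $(CX)_i=(A\zeta)_i$, since affine functions on $\X$ are restrictions of linear ones. In this game Hedge with $\alpha=1$ is $p^+=p+A\zeta$, and the replicator dynamic is $\dot p=A\zeta$. The strategy $X^*$ is a global ESS if
\begin{align}
\sum_i\mu_i\zeta_i(A\zeta)_i<0\quad\text{for all }\zeta\ne0.\label{negative}
\end{align}

Let $\JJ$ be the space of real polynomials in $w\in\R^m$ of degree at most $K$ with zero constant term, and let $\nu=\dim\JJ$. Computations in $\JJ$ are modulo terms of higher degree.

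\subsection{Encoding an equation in a payoff matrix}

In the next lemma, $\nu$ auxiliary strategies follow the frequencies of $m$ main strategies. Their logarithms form a basis of $\JJ$, so a linear feedback can supply any required nonlinearity.

\begin{lemma}\label{realize}
Let $n=1+m+\nu$. From $P$ one can compute a rational $n\times n$ game and a rational interior global ESS at which Hedge with $\alpha=1$ encodes $P$. One can also compute a rational $n\times n$ game and a rational interior equilibrium at which \eqref{flow} encodes $P$.
\end{lemma}

\begin{proof}
We treat both cases together, with the corresponding $g$ from \eqref{g}. For Hedge define $\delta h=h\circ g_\sigma-h$ on $\JJ$, and let $A_0=-2\,\mathrm{Id}$. For the replicator dynamic define $\delta h=Dh\cdot g_\sigma$, and let $A_0$ be multiplication by $i$. In both cases $\hat z=A_0^{-1}\delta w$ equals $w$ plus nonlinear terms with coefficients $O(\sigma^2)$.

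{\em The auxiliary strategies.} The elements $\ln(1+\ell(w))$, with $\ell$ a rational linear form, span $\JJ$. Indeed, a functional that annihilates $\ln(1+t\ell)$ for all rational $t$ annihilates each power of $\ell$, and powers of linear forms span $\JJ$. Choose a basis of such elements, and let $L$ be the $\nu\times m$ matrix of the forms used.

Split $\zeta=(z,y)$ and $p=(p^z,p^y)$ into blocks of sizes $m$ and $\nu$. Set $z=\sigma\hat z$, and determine $y\in\JJ^\nu$ from
\begin{align}
y+\epsilon\,\delta p^y=L\hat z,\label{slave}
\end{align}
where $p$ is given by the last expression in \eqref{coords}. This equation also makes sense for $\sigma=0$ and for $\mu=0$.

First take $\sigma=0$ and $\mu=0$. The part of \eqref{slave} of degree $r$ expresses $(1+\epsilon\delta)y^{(r)}$ in terms of the parts of $y$ of lower degree. For Hedge, $\delta$ acts in each degree as $0$ or $-2$. For the replicator dynamic it generates rotations and has imaginary eigenvalues. So for real $\epsilon\ne1/2$ there is a unique solution, whose coefficients are rational functions of $\epsilon$. At $\epsilon=0$ the components of $p^y$ are the chosen basis. They are therefore a basis for all but finitely many $\epsilon$. Fix such a rational $\epsilon>1$.

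For $(\sigma,\mu)$ near zero, the linear equations in each degree remain invertible. Thus $y$ depends continuously on $(\sigma,\mu)$, is rational when they are, and the components of $p^y$ remain a basis.

{\em The payoff matrix.} There is consequently a unique matrix $\Gamma$ with $p^z=\sigma w+\Gamma p^y$ in $\JJ^m$. Apply $\delta$ and use \eqref{slave}. For $\sigma>0$ we obtain $\delta p=A\zeta$, where
\[
A=\begin{pmatrix}A_0+\Gamma L/(\sigma\epsilon)&-\Gamma/\epsilon\\ L/(\sigma\epsilon)&-\mathrm{Id}/\epsilon\end{pmatrix}.
\]
For positive $\mu$, this is the identity required by Definition~\ref{encode}, for $g_\sigma$ and the immersion $w\mapsto\zeta(w)$.

{\em Eigenvalues and evolutionary stability.} Let $\mu=0$ for the moment. Then $p^z-\sigma w=\ln(1+\sigma\hat z)-\sigma w$ has coefficients $O(\sigma^2)$ and no linear term. The linear term of $p^y$ is $L(\mathrm{Id}+\epsilon A_0)^{-1}w$. Hence
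\[
\Gamma=O(\sigma^2),\qquad\Gamma L=0.
\]
Taking a Schur complement gives $\det(\lambda-A)=(\lambda+1/\epsilon)^\nu\det(\lambda-A_0)$. In the case of Hedge we also have, for all vectors $\zeta=(z,y)$,
\begin{align}
z\cdot(A\zeta)^z+\sigma^3y\cdot(A\zeta)^y=-2|z|^2-\frac{\sigma^3}{\epsilon}|y|^2+O(\sigma^2|z||y|).\label{form}
\end{align}
This form is negative definite for small $\sigma$, because $\sigma^4=o(\sigma^3)$. Fix a sufficiently small rational $\sigma>0$.

Finally let $\mu$ have entries $\tau$ in the first block and $\tau\sigma^3$ in the second. As $\tau\to0$, the matrix $A$ tends to the one just studied, and the derivative of $\zeta$ with respect to $p$ at the origin tends to the identity. For small rational $\tau>0$, the $\nu$ remaining eigenvalues are therefore close to $1-1/\epsilon\in(0,1)$ for Hedge, and close to $-1/\epsilon$ for the replicator dynamic. For Hedge the left side of \eqref{form} remains negative definite, which is \eqref{negative}.

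All conditions imposed on $L,\epsilon,\sigma,\tau$ can be checked exactly, so suitable values can be found by enumeration.
\end{proof}

\subsection{Asymptotic stability is undecidable}

\begin{theorem}\label{ess}
There is an $n$ for which the following problem is undecidable. Given a rational $n\times n$ matrix $C$ and a rational interior global ESS $X^*$ with $\alpha^*=1$, is $X^*$ asymptotically stable under Hedge with step size $1$? The same holds for stability.
\end{theorem}

\begin{proof}
By Lemmas~\ref{transfer} and~\ref{realize}, an algorithm for either problem would decide whether $P$ has a root. In these games $\alpha^*=1$, since $\mathrm{Id}+J$ has spectral radius one.
\end{proof}

\begin{theorem}\label{rep}
For the same $n$, it is undecidable whether a rational interior equilibrium of a rational $n\times n$ game is asymptotically stable under the replicator dynamic, even if the Jacobian there is nonsingular. The same holds for stability.
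\end{theorem}

\begin{proof}
Use Lemma~\ref{transfer} and the second part of Lemma~\ref{realize}. Each eigenvalue of the Jacobian is $\pm i$ or has negative real part.
\end{proof}

By Tarski's theorem, none of these properties can be defined, as the ESS and the MSS are, by polynomial inequalities with rational coefficients and quantifiers over real variables.

\section{Multiplicative weights and nonlinear optimization}\label{opt}

In Sections~\ref{lemmaopt} and~\ref{convexopt}, $g=-W^1$. Suppose that Hedge with $F=-\nabla\Phi$ and $\alpha=1$ is to send $x(w)$ to $x(g(w))$. This prescribes the differential of $\Phi$ along the immersion, so the form $\sum_j\ln x_j(g(w))\,dx_j(w)$ must be exact. We show that additional strategies can always cancel the obstruction.

\subsection{A lemma on differential forms}\label{lemmaopt}

Give the $1$-form $h\,dw_i$ degree $r$ if $h$ is homogeneous of degree $r-1$. Let $\ZZ_r$ be the space of $1$-forms of degree $r$ modulo exact forms, and let $\ZZ=\bigoplus_{r=3}^{K+1}\ZZ_r$. For $y\in\JJ$, the expansion of $\ln(1+y\circ g)\,dy$ starts in degree two. Its part of degree two is exact, because $Dg(0)=-\mathrm{Id}$. Let $\vartheta(y)\in\ZZ$ be given by its parts of degrees $3,\dots,K+1$.

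\begin{lemma}\label{cone}
Every element of $\JJ\oplus\ZZ$ is a nonnegative linear combination of pairs $(y,\vartheta(y))$ with $y$ rational.
\end{lemma}

\begin{proof}
Otherwise these pairs lie in a closed half-space through the origin. By continuity, some nonzero functional $(\lambda,\Lambda)$ then satisfies $\lambda(y)+\Lambda(\vartheta(y))\ge0$ for all $y\in\JJ$. Since $\vartheta(ty)=O(t^2)$, we have $\lambda=0$. Let $r$ be the largest degree in which $\Lambda$ has a nonzero component $\Lambda_r$. Apply the inequality to $y(w/\sigma)$, multiply by $\sigma^r$, and let $\sigma\downarrow0$. Since $g_\sigma(w)\to-w$, we obtain
\[
\Lambda_r\big(\ln(1+y(-w))\,dy(w)\big)\ge0\quad\text{for all }y\in\JJ,
\]
where $\Lambda_r$ acts on the part of degree $r$. Take $y=t(u+v)$ with $u$ even and $v$ odd. The form becomes
\[
t^2(u-v)\,d(u+v)-\tfrac12t^3(u-v)^2\,d(u+v)+O(t^4).
\]
Modulo exact forms, the coefficient of $t^2$ is $2u\,dv$, which has only odd degrees.

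If $r$ is odd, then $\Lambda_r(u\,dv)\ge0$, and replacing $u$ by $-u$ gives equality. The forms $u\,dw_i$ with $u$ of degree $r-1$ span $\ZZ_r$. So $\Lambda_r=0$, a contradiction.

If $r$ is even, the $t^2$ term contributes nothing. Since $t$ can have either sign, the $t^3$ term must also contribute nothing. The even part of $(u-v)^2d(u+v)$ is $(u^2+v^2)\,du-2uv\,dv$, which equals $-2u\,d(v^2)$ modulo exact forms. By polarization, $\Lambda_r(u\,d(ab))=0$ for all linear forms $a,b$ and all $u$ of degree $r-2$. As $r\ge4$, we may write
\[
a^{r-1}\,db=a^{r-2}\,d(ab)-\tfrac12a^{r-3}b\,d(a^2).
\]
The forms on the left span $\ZZ_r$, so again $\Lambda_r=0$.
\end{proof}

The even case uses the quadratic term of the logarithm. An additive update has no such term.

\subsection{Strongly convex programs}\label{convexopt}

\begin{theorem}\label{convex}
There is an $n$ for which the following problem is undecidable. The input is a rational polynomial $\Phi$ of degree at most $2K$ that is strongly convex on the simplex in $\R^n$, together with its minimizer $X^*$, which is rational and interior. Is $X^*$ asymptotically stable under Hedge with $F=-\nabla\Phi$ and step size $1$? The same holds for stability.
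\end{theorem}

\begin{proof}
We compute from $P$ an instance that encodes $P$. Apply Lemma~\ref{cone} to $-\sum_{i=1}^m(w_i,\vartheta(w_i))$, where the $w_i$ are the real coordinates. By Carath\'eodory's theorem the pairs used can be taken linearly independent. Their coefficients are then rational, and they can be found by enumeration. Adjoin the pairs $(w_i,\vartheta(w_i))$, pad with copies of $y=0$, and normalize. For $n=m+\dim(\JJ\oplus\ZZ)$, this gives rational $y_1,\dots,y_n\in\JJ$, among them $w_1,\dots,w_m$, and a rational interior strategy $X^*$ with
\begin{align}
\sum_jX_j^*y_j=0,\qquad\sum_jX_j^*\vartheta(y_j)=0.\label{balance}
\end{align}
Define
\[
x_j(w)=X_j^*(1+y_j(w)),\qquad c_j(w)=\ln x_j(w)-\ln x_j(g(w)).
\]
By the first identity in \eqref{balance}, $x$ is an immersion into $\X$ near zero. The forms $\ln(1+y_j)\,dy_j$ are exact. So by the second identity there is a rational polynomial $\phi$ with $\phi(0)=0$ and
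\[
d\phi=c(w)\cdot dx(w)+O(|w|^{K+1}).
\]

Equip the tangent space of $\X$ with the inner product $\langle u,v\rangle_*=\sum_ju_jv_j/X_j^*$. Use local coordinates $X=x(w)+v$ with $v$ orthogonal to the range of $Dx(0)$, and put
\[
\Phi_0(x(w)+v)=\phi(w)+c(w)\cdot v+\tfrac12\|v\|_*^2.
\]
The differential of $\Phi_0$ at $x(w)$, on the tangent space of $\X$, is $c(w)+O(|w|^{K+1})$. Since $x_j(w)e^{-c_j(w)}=x_j(g(w))$, Hedge for $\Phi_0$ sends $x(w)$ to $x(g(w))+O(|w|^{K+1})$.

The linear part of $c_j$ is twice that of $y_j$. By orthogonality, the quadratic part of $\Phi_0$ is therefore
\[
\|Dx(0)w\|_*^2+\tfrac12\|v\|_*^2,
\]
and there is no linear part. The derivative of Hedge at $X^*$ is the identity minus the Hessian operator for $\langle\cdot,\cdot\rangle_*$. It equals $-\mathrm{Id}$ on the range of $Dx(0)$ and zero on the orthogonal complement. So Hedge for $\Phi_0$ encodes $P$.

Let $\Phi$ be the Taylor polynomial of $\Phi_0$ of degree $K+1$ at $X^*$, which is rational, plus $M|X-X^*|^{2K}$. This changes the gradient by $O(|X-X^*|^{K+1})$, so $P$ is still encoded. The Hessian is positive definite on a fixed neighborhood of $X^*$ for all $M\ge0$, and on the rest of the simplex for large $M$. A suitable integer $M$ can be found by Tarski's theorem. Lemma~\ref{transfer} completes the proof.
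\end{proof}

\subsection{Comparison with gradient descent}

Near an interior minimizer, projected gradient descent on the simplex is ordinary gradient descent in the affine hull. The next theorem therefore covers the instances above.

\begin{theorem}\label{gd}
There is an algorithm for the following problem. The input is a rational polynomial $\Phi$ on a rational affine subspace of $\R^n$, a rational minimizer at which the Hessian is positive definite, and a rational $\alpha>0$. Is the minimizer asymptotically stable under $u(x)=x-\alpha\nabla\Phi(x)$?
\end{theorem}

\begin{proof}
Assume that the minimizer is $0$ and that $\Phi(0)=0$. Put $h=\alpha\Phi-|x|^2/2$, so $u=-\nabla h$, and let $H=\nabla^2h(0)$. The eigenvalues of $H$ exceed $-1$. If one of them exceeds $1$, the origin is unstable. Otherwise we can find an integer $M$ for which
\[
B=M(\mathrm{Id}-H^4)+\tfrac12H(\mathrm{Id}+H^2)
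\]
is positive definite. Define the polynomials
\[
r(x)=x-u(u(x)),\qquad\Psi(x)=h(x)+h(u(x))+x\cdot u(x),\qquad V=M|r|^2-\Psi.
\]
Differentiation gives $\nabla\Psi(x)=-\nabla^2h(x)\,r(x)$. Writing $r=r(x)$, we have for $0\le t\le1$
\[
r(x-tr)=r-t(\mathrm{Id}-H^2)r+O(|x||r|).
\]
Use this at $t=1$, and also to integrate $\nabla\Psi$ along the segment from $x$ to $x-r=u(u(x))$. The result is
\[
V(u(u(x)))-V(x)=-r\cdot Br+O(|x||r|^2).
\]
So near the origin $V$ strictly decreases under $u\circ u$ wherever $r\ne0$. If $r\ne0$ and $V>0$ on a punctured neighborhood of the origin, then the origin is asymptotically stable under $u\circ u$, and hence under $u$. Conversely, asymptotic stability excludes other nearby zeros of $r$, and it forces $V(x)>V(0)=0$ for small $x\ne0$. This criterion is a first-order sentence, so Tarski's theorem applies.
\end{proof}

\section{Selfish routing games}\label{selfish}

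We use the general model of a nonatomic congestion game, with one commodity of unit demand. A strategy is a set of resources, and it need not be a path in a graph. The load of a resource is the mass of the strategies that contain it. Each resource has a cost that depends on its load, and the cost of a strategy is the sum over its resources. Hedge uses the negatives of these costs as payoffs. If the resource costs are nondecreasing, the Wardrop equilibria are the minimizers of a convex potential, namely the sum of the integrals of the resource costs.

\begin{theorem}\label{routing}
Consider nonatomic congestion games whose costs are rational polynomials, nonnegative and nondecreasing on $[0,1]$, and whose Wardrop equilibrium is unique, rational, and interior. It is undecidable whether this equilibrium is asymptotically stable under Hedge with step size $1$.
\end{theorem}

\begin{proof}
Take $\Phi$ and $X^*$ from the proof of Theorem~\ref{convex}. For $v$ with sum zero we can write
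\[
\Phi(X^*+v)=\sum_\ell\phi_\ell(\ell\cdot v),\qquad\phi_\ell(t)=\kappa_\ell t^2+O(t^3),\quad\kappa_\ell>0,
\]
with finitely many rational vectors $\ell$ and rational polynomials $\phi_\ell$. To see this, express the terms of degree at least three through powers of linear forms. Subtract a small multiple of the sum of the squares of these forms from the quadratic part, and complete squares in the positive definite remainder. By scaling each $\ell$ and adding a multiple of $(1,\dots,1)$, we may assume that $\ell\in(0,1)^n$. Adding a large multiple of $t^{2K}$ makes each $\phi_\ell$ convex on $[-1,1]$, and Hedge for the modified $\Phi$ still encodes $P$.

Replace each strategy by $s$ copies, where $s$ is large and every $s\ell_j$ is an integer. Let $\mathcal A_\ell$ be the family of sets of copies that contain exactly $s\ell_j$ copies of each $j$. For every $\ell$ and every $A\in\mathcal A_\ell$, create a resource that is used by the copies in $A$ and whose cost at load $t$ is
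\[
\big(\phi_\ell'(t-\ell\cdot X^*)+M\big)/|\mathcal A_\ell|.
\]
Choose $M$ so that these costs are nonnegative. Give each copy a private resource of constant cost, chosen to equalize the contributions of $M$ across strategies.

Call a state balanced if the copies of each strategy have equal mass. At a balanced state with totals $X$, every resource associated with $\ell$ has load $\ell\cdot X$. A copy of $j$ then costs $\sum_\ell\ell_j\phi_\ell'(\ell\cdot(X-X^*))$ plus a common constant. So balanced states are invariant, and on them Hedge coincides with Hedge for $\Phi$. The balanced state with totals $X^*$ is a Wardrop equilibrium.

It remains to consider perturbations $v$ that are supported on the copies of one strategy $j$ and have sum zero. For a uniformly random $A\in\mathcal A_\ell$, the sum of $v$ over $A$ has mean zero and variance $\ell_j(1-\ell_j)\frac{s}{s-1}|v|^2$. The choices for different $j$ are independent. Hence the Hessian of the potential does not couple these perturbations to balanced ones or to those of other strategies, and it is positive definite. The equilibrium is therefore unique. Each copy of $j$ has mass $X_j^*/s$, so the derivative of Hedge multiplies $v$ by
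\[
1-\frac{2X_j^*}{s-1}\sum_\ell\kappa_\ell\,\ell_j(1-\ell_j).
\]
For large $s$ this lies in $(0,1)$. Thus Hedge in the congestion game encodes $P$, and Lemma~\ref{transfer} applies.
\end{proof}

\section{Concluding remarks}\label{conclusion}

In symmetric bimatrix games, the strategies that Hedge stabilizes at some constant step size are exactly the multiplicatively stable ones. For each of them the stabilizing step sizes form an explicit interval, and no algorithm can tell whether the interval contains its endpoint. Our undecidable instances for Hedge all lie at the edge of linear stability, which for bimatrix games is forced by Theorem~\ref{criterion}.

The games we construct are very large, and we do not know how many strategies undecidability requires. We also leave open whether it holds for the map \eqref{linear} with positive payoffs at its critical step size, and for routing games whose strategies are all the paths of a network.

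\end{document}
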